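\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Rem}{\mathrm{Rem}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Overcounting Determines the Price of Pooling Beliefs in Decentralized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ agents on a network who face a common Bayesian decision problem and cooperate by averaging log-beliefs. Lalitha and Goldsmith proposed this as a general way to decentralize Bayesian bandit algorithms, and analyzed it for independent Bernoulli arms. We determine when it works for arbitrary priors and likelihoods. A pooled belief raises the likelihood of each observation to some power, and the answer depends on the total amount $\Lambda$ by which these powers exceed one. If $\Lambda=0$, Thompson Sampling meets the centralized information-ratio bound on Bayesian regret for every model, up to a remainder proportional to the lag of the rule times the information gain. If $\Lambda>0$ and likelihood ratios are bounded, the remainder is at most exponential in $\Lambda$, and exponential growth occurs already for Bernoulli rewards. If likelihood ratios are unbounded, any overcounting by a stationary rule destroys every sublinear regret rate, even with two independent arms. For the Lalitha--Goldsmith rule on two-armed contextual Bernoulli bandits, the logarithm of the worst-case remainder is of the exact order of $N$ times the mixing time. One extra local averaging step, with no extra messages, removes all overcounting. On a cycle it reduces the remainder from $\exp(cN^3)$ to $O(N^3)$.
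\end{abstract}

\section{Introduction}

In a bandit problem, a learner chooses actions in an unknown environment and sees the outcomes of only those actions. Bayesian algorithms such as Thompson Sampling are attractive because the same procedure serves every model. Correlated arms, contexts and side observations enter only through the prior and the likelihood. The theory is equally general: the information-ratio analysis of Russo and Van Roy~\cite{rvr16} holds for all priors at once.

When $N$ agents on a network face the same environment, one would like to keep this generality and learn $N$ times faster. Lalitha and Goldsmith~\cite{lg20} proposed a framework for doing so. Each agent multiplies its belief by its newest likelihood raised to a power $\eta$, and then takes a weighted geometric mean with the beliefs of its neighbors. For $\eta=N$, uniform priors and independent Bernoulli arms, they show that Thompson Sampling has the asymptotic regret of a centralized learner. Their remainder is exponential in $N\log N$ divided by the spectral gap, and they expect the true one to be much smaller. They leave open both the dependence on the network and the extension to other models.

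This paper asks whether pooling beliefs is a valid substitute for Bayes' rule in general decision problems, and at what price. With $\eta=N$, each observation is eventually counted once by every agent. Until it has spread, however, agents near its source count it many times and distant agents count it only in part. We show that these two errors have very different effects. Counting an observation in part costs no more than a delay. Counting it more than once, even briefly, creates evidence for hypotheses that fit noise.

\subsection{Contributions}

We treat all log-linear pooling rules together, through their lag $D$ and their overcount $\Lambda$.
\begin{itemize}
\item If $\Lambda=0$, pooled Thompson Sampling meets the centralized information-ratio bound, including its leading constant, for every prior and likelihood. The remainder is $O(DI_T)$, where $I_T$ is the information gain. If log-likelihood ratios are bounded by $b$, overcounting multiplies this remainder by at most about $e^{b\Lambda}$ (Theorem~\ref{thm:upper}). Theorem~\ref{thm:general} gives a similar guarantee for finite models on which Thompson Sampling itself is unsuitable.

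\item The exponential dependence on $\Lambda$ is necessary, already for Bernoulli rewards (Theorem~\ref{thm:exp}). Without bounded likelihood ratios, a stationary rule that overcounts has no sublinear regret rate (Theorem~\ref{thm:norate}). A stationary rule of bounded lag therefore works for all models if and only if it never overcounts (Corollary~\ref{cor:iff}).

\item For the rule of~\cite{lg20} we find the worst-case remainder on contextual Bernoulli bandits, up to a constant in the exponent. On sparse networks, no choice of $\eta$ gives the centralized rate for all models (Corollary~\ref{cor:merge}).

\item We repair the rule without changing its messages. Each agent acts on a geometric time-average of its own past beliefs (Algorithm~\ref{alg:smooth}).
\end{itemize}

\subsection{Related Work}

Landgren et al.~\cite{landgren} and Mart\'inez-Rubio et al.~\cite{dducb} combine gossip with upper confidence bounds for unstructured arms. Barnea et al.~\cite{barnea} obtain diameter-free bounds for the same problem by relaying observations. Amani and Thrampoulidis~\cite{amani} treat linear bandits. Zerefa et al.~\cite{zerefa} analyze Gaussian-process Thompson Sampling when neighbors share raw data, with a bound that grows with the clique cover number. Each of these analyses uses the structure of one model class.

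Log-linear pooling has been studied at length for inference from signals that do not depend on actions~\cite{shahrampour,nedic,ljs}. Carpentiero et al.~\cite{carpentiero} recently showed that decentralization causes a persistent learning delay in that setting. Repeated counting of evidence is a known source of bias in social networks~\cite{demarzo}, and avoiding it is a design principle in sensor fusion~\cite{bailey}. We are not aware of earlier work that characterizes its effect on regret.

Several of our tools have precedents. Our analysis builds on the information ratio~\cite{rvr16,ids} and its use with contexts~\cite{neu}. Qin et al.~\cite{qin} bound the regret of approximate Thompson Sampling in linear-Gaussian bandits by a sum of Hellinger distances. We need a sum of \emph{squared} distances, since a bound of their form would lose the speedup in $N$. Levy et al.~\cite{levy} handle delay by bounding the total movement of exponential weights by the logarithm of the class size. The supermartingale in Lemma~\ref{lem:under} is familiar from the theory of fractional posteriors~\cite{walker,zhang}. Our lower bounds use hypotheses that track the data, in the spirit of Barron et al.~\cite{bsw}. The objective in Theorem~\ref{thm:general} resembles the algorithmic information ratio of Xu and Zeevi~\cite{xu}.

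\underline{Notation:} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Logarithms are natural. Entropy, mutual information, relative entropy and total variation are $H$, $I$, $\KL$ and $\TV$. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$. We use $0^0=1$ and $0\cdot(-\infty)=0$.

\section{Problem Formulation}

There are $N$ agents, $K$ actions and $T$ rounds. A parameter $\theta^*$ is drawn from a known prior $q_0$ on a standard Borel space $\Theta$. A \emph{play} is a pair $n=(t,i)$ of a round and an agent. We order plays by round and then by agent, and identify them with $[NT]$.

Play $n$ has a context $x_n$, fixed in advance and known to the agent who makes the play. The agent chooses $A_n\in[K]$. Given $\theta^*$ and all earlier plays, it observes $Y_n$ with density $f_{\theta^*}(\cdot\mid x_n,A_n)$, where $f$ is jointly measurable and the reference measure is $\sigma$-finite. Mean rewards $\mu_\theta(x,a)$ lie in $[0,1]$. Let $a^*_x(\theta)$ be a measurable choice of optimal action, and let $\Delta_\theta(x,a)=\max_{a'}\mu_\theta(x,a')-\mu_\theta(x,a)$. The per-agent Bayesian regret is
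\[
R(T)=\frac1N\sum_{n=1}^{NT}\E\,\Delta_{\theta^*}(x_n,A_n).
\]
The model of~\cite{lg20} is the case with no contexts and i.i.d.\ priors on the arms. A model is \emph{$b$-bounded} if $f_\theta(y\mid x,a)\le e^bf_{\theta'}(y\mid x,a)$ for all arguments.

Fix a context. For a belief $\nu$ on $\Theta$ and a distribution $P$ on actions, define the regret and two measures of information:
\[
r(\nu,P)=\sum_aP(a)\int\Delta_\theta(x,a)\,\nu(d\theta),\quad
g^*(\nu,P)=\sum_aP(a)I_\nu(a^*_x(\theta);Y\mid a),\quad
g(\nu,P)=\sum_aP(a)I_\nu(\theta;Y\mid a).
\]
Thompson Sampling from $\nu$ uses the law $P_\nu$ of $a^*_x(\theta)$ under $\theta\sim\nu$. Let $\Gamma$ be a finite constant such that
\begin{equation}\label{eq:ratio}
r(\nu,P_\nu)^2\le\Gamma\,g^*(\nu,P_\nu)\qquad\text{for all beliefs $\nu$ and all contexts.}
\end{equation}
For observed rewards in $[0,1]$, one can take $\Gamma=K/2$ in general and $\Gamma=d/2$ in $d$-dimensional linear bandits (Fact~\ref{fact:rvr}).

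Let $I_T$ be the supremum, over all policies, of the mutual information between $\theta^*$ and the history of the $NT$ plays. Define $J_T$ in the same way with $Z=(a^*_{x_n}(\theta^*))_{n\le NT}$ in place of $\theta^*$. Then $J_T\le I_T\le H(\theta^*)$, and $J_T\le\log K$ when there are no contexts. Our benchmark is
\[
R_c(T)=\sqrt{\Gamma J_TT/N}.
\]
This is the bound of~\cite{rvr16}, per agent, for one learner who makes all $NT$ plays in sequence with exact posteriors.

\section{Decentralized Bayesian Algorithms by Pooling}

A \emph{pooling rule} is a deterministic array of weights $w_{ij}(t,\tau)\ge0$, $\tau<t$. Under it, agent $i$ acts in round $t$ on the belief
\begin{equation}\label{eq:pool}
q_{(t,i)}(d\theta)\ \propto\ q_0(d\theta)\prod_{\tau<t}\prod_{j=1}^N
f_\theta\big(Y_{(\tau,j)}\mid x_{(\tau,j)},A_{(\tau,j)}\big)^{w_{ij}(t,\tau)}.
\end{equation}
We set $w_{ij}(t,t)=0$ and write $w_{nm}=w_{ij}(t,\tau)$ for $n=(t,i)$, $m=(\tau,j)$. The network enters only through the weights, so it may be directed or time-varying. A rule is \emph{stationary} if $w_{ij}(t,\tau)=w_{ij}(t-\tau)$. In \emph{pooled Thompson Sampling}, $A_n$ is drawn from $P_{q_n}$ with fresh randomness.

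The \emph{lag} $D\ge1$ is the smallest number such that, for all $i,j$ and all $t,\tau\in[T]$,
\[
\sum_{t'=\tau}^T|1-w_{ij}(t',\tau)|\le D,\qquad \sum_{\tau'=1}^t|1-w_{ij}(t,\tau')|\le D.
\]
For example, a rule that counts every observation exactly once, after a delay of $d\le T$ rounds, has lag $d$. The \emph{overcount} of play $n$ and of the rule are
\[
\Lambda_n=\sum_{m<n}(w_{nm}-1)_+,\qquad \Lambda=\max_n\Lambda_n.
\]

Let $W$ be a doubly stochastic matrix supported on the edges and self-loops of the network. Assume that $\sigma:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$. Unrolling the update and merge steps of~\cite{lg20}, applied to beliefs on $\Theta$, gives the \emph{merge rule}
\[
w_{ij}(s)=\eta\,(W^s)_{ij}.
\]
For product priors this is exactly their arm-by-arm algorithm. At $\eta=N$ it overcounts unless every entry of $W$ equals $1/N$. We now give two rules that do not overcount.

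\subsection{Smoothed Pooling}

Algorithm~\ref{alg:smooth} runs the merge rule unchanged in a log-likelihood register $\ell_i$. Decisions use a second, private register $\bar\ell_i$ that follows $\ell_i$ slowly. In a conjugate family, both registers are finite vectors of natural parameters.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{prior $q_0$, matrix $W$, smoothing rate $\gamma$}
$\ell_i\gets0$ and $\bar\ell_i\gets0$ for all $i\in[N]$\;
\For{$t=1,2,\dots$, at all agents $i$ in parallel, with $n=(t,i)$}{
Draw $\theta$ from $q_n\propto e^{\bar\ell_i}q_0$, play $A_n=a^*_{x_n}(\theta)$ and observe $Y_n$\;
Send $\tilde\ell_i=\ell_i+N\log f_{(\cdot)}(Y_n\mid x_n,A_n)$ to the neighbors\;
Merge: $\ell_i\gets\sum_jW_{ij}\tilde\ell_j$\;
Smooth: $\bar\ell_i\gets(1-\gamma)\bar\ell_i+\gamma\ell_i$\;
}
\caption{Thompson Sampling with Smoothed Pooling}\label{alg:smooth}
\end{algorithm}

\begin{lemma}\label{lem:smooth}
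If $0<\gamma\le(1-\sigma)/(N+1)$, then Algorithm~\ref{alg:smooth} implements a stationary rule with $\Lambda=0$ and $D\le2/\gamma$.
\end{lemma}

\subsection{Blocked Pooling}

If the horizon is known and $W$ is symmetric, the blocks and Chebyshev acceleration of~\cite{dducb} give a lag that is only logarithmic in $N$. Split time into blocks of $L$ rounds. During each block, the agents run $L$ accelerated gossip steps on their log-likelihood sums from the previous block. At the end of the block, each agent multiplies its result by $N/(1+1/T)$ and adds it to the log-belief on which it acts.

\begin{lemma}\label{lem:block}
Let $W$ be symmetric, $\sigma>0$, $T\ge2$ and $L=\lceil\log(2NT)/\sqrt{1-\sigma}\rceil$. Then blocked pooling has $\Lambda=0$ and $D\le2L+2$.
\end{lemma}

Both lemmata are proved in Appendix~\ref{app:additional}.

\section{Regret Analysis}

Except in Theorem~\ref{thm:general}, $R(T)$ is the regret of pooled Thompson Sampling.

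\begin{theorem}\label{thm:upper}
Consider any pooling rule. If $\Lambda=0$, let the model be arbitrary and put $\kappa=1$. If $\Lambda>0$, let the model be $b$-bounded and put $\kappa=(8+2(2+b)\Lambda)e^{b\Lambda}$. Then the beliefs~\eqref{eq:pool} are almost surely well defined, and
\begin{equation}\label{eq:upper}
\sqrt{R(T)}\ \le\ \sqrt{R_c(T)}+\sqrt{2\kappa DI_T}.
\end{equation}
In particular, $R(T)\le2R_c(T)+4\kappa DI_T$.
\end{theorem}

\begin{remark}[Matching the centralized bound]
We have $R(T)\le(1+o(1))R_c(T)$ whenever $\kappa DI_T=o(R_c(T))$. As an example, take $K$ Bernoulli arms with any joint prior. The posterior is a function of $2K$ counts, so $I_T\le2K\log(NT+1)$. Blocked pooling then gives
\[
R(T)\le\sqrt{\frac{2KT\log K}{N}}+O\Big(\frac{K\log^2(NT)}{\sqrt{1-\sigma}}\Big).
\]
\end{remark}

Next we show that $\kappa$ must be exponential in the overcount. Let $\mathcal B$ be the class of two-armed contextual Bernoulli models with all means in $[1/8,7/8]$ and $H(\theta^*)\le1$. On this class we may take $b=\log7$ and $\Gamma=1$, so $R_c(T)\le\sqrt{T/N}$.

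\begin{theorem}\label{thm:exp}
For every pooling rule and every $T$, some model in $\mathcal B$ has
\[
R(T)\ \ge\ \frac{\big|\{n\in[NT]:\Lambda_n\ge25\log(4NT)\}\big|}{22\,N\sqrt{ND}}.
\]
\end{theorem}

Thus, if a constant fraction of the plays have overcount at least $\lambda$, the worst-case regret is at least of order $T/\sqrt{ND}$ for horizons up to $e^{\lambda/25}/(4N)$. With unbounded likelihood ratios, no horizon is long enough. This happens within the setting of~\cite{lg20}.

\begin{theorem}\label{thm:norate}
Consider a stationary rule with bounded weights, one of which exceeds $1$. Let $\rho(T)=o(T)$ be any positive function. There is a two-armed bandit with no contexts, rewards in $[0,1]$, and i.i.d.\ priors of finite entropy on the arms, such that $R(T)\ge\rho(T)$ for all large $T$.
\end{theorem}

On that bandit, agents who never communicate have regret at most $\sqrt{T\log2}$, by~\cite{rvr16}.

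\begin{corollary}\label{cor:iff}
For a stationary rule with $\sum_s|1-w_{ij}(s)|<\infty$ for all $i,j$, the following are equivalent.
\begin{enumerate}
\item[(i)] No weight exceeds $1$.
\item[(ii)] Inequality~\eqref{eq:upper} holds with $\kappa=1$ for every model and horizon.
\item[(iii)] There is a positive $\rho(T)=o(T)$ such that $R(T)=O(\rho(T))$ on every two-armed bandit of the kind described in Theorem~\ref{thm:norate}.
\end{enumerate}
\end{corollary}

We now specialize to the merge rule. Let $d_i(s)$ be the total variation distance between row $i$ of $W^s$ and the uniform distribution, and let $\tmix=\min\{s\ge1:\max_id_i(s)\le1/4\}$. We have $\tmix\ge2$ as soon as some row of $W$ has at most $N/2$ nonzero entries. Define the worst-case remainder of a rule as
\[
\Rem=\sup_{T\ge1}\ \sup_{\text{models in }\mathcal B}\big(R(T)-2\sqrt{T/N}\big).
\]

\begin{corollary}\label{cor:merge}
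There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\tmix\ge2$ and $N\tmix\ge C$, the merge rule with $\eta=N$ satisfies
\[
\exp(cN\tmix)\le\Rem\le\exp(CN\tmix).
\]
Algorithm~\ref{alg:smooth} with $\gamma=(1-\sigma)/(N+1)$ satisfies $\Rem\le8(N+1)/(1-\sigma)$.
\item[(b)] Suppose that some row of $W$ has at most $k$ nonzero entries, and let $\eta>0$ be arbitrary. Then either the merge rule fails as in Theorem~\ref{thm:norate}, or for every $T$ it has $R(T)\ge c\sqrt{T/k}$ on some two-armed Bernoulli bandit with i.i.d.\ priors.
\end{enumerate}
\end{corollary}

On the cycle with weights $1/3$, both $\tmix$ and $1/(1-\sigma)$ are of order $N^2$. Smoothing therefore reduces the remainder from exponential in $N^3$ to $O(N^3)$. Part (b) applies with $k=3$, so no tuning of $\eta$ achieves this.

The full proofs are in Appendices~\ref{app:main}--\ref{app:lower}. We outline them here.

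\textit{Proof sketch:} Let $p_n$ be the exact posterior before play $n$, and let $\iota_m$ be the expected information gained at play $m$. Divide each likelihood by its predictive density under $p_m$. If $Z_n$ is the resulting normalizing constant of the pooled belief, then
\[
\E\,\KL(p_n\|q_n)=\sum_{m<n}(1-w_{nm})\iota_m+\E\log Z_n.
\]
For $w\le1$ the map $u\mapsto u^w$ is concave, which gives $\E Z_n\le1$ in every model. Each unit of information is then charged for at most $D$ rounds per agent. A perturbation lemma shows that Thompson Sampling pays only the squared Hellinger distance for acting on $q_n$ in place of $p_n$.

For $w>1$ the same map is convex. Consider the hypothesis that every context has its own random effect. If each context occurs once, it makes the same predictions as the hypothesis of no effects, so Bayes' rule never changes its probability. An overcounted observation, however, looks like a repeated experiment with an identical outcome. Each unit of overcount multiplies the odds of random effects by at least a constant greater than one. Hence a hypothesis of prior mass $e^{-c\Lambda}$ can control the decisions.

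The upper bound is not specific to Thompson Sampling. Some problems require deliberately suboptimal, informative actions. The assumption below is the one under which a centralized learner using information-directed sampling~\cite{ids} has per-agent regret at most $\sqrt{\Gamma'H(\theta^*)T/N}$.

\begin{theorem}\label{thm:general}
Let $\Theta$ be finite, $H=H(\theta^*)>0$ and $\Gamma'>0$. Suppose that for every context and belief $\nu$, some $P$ satisfies $r(\nu,P)^2\le\Gamma'g(\nu,P)$. Let the pooling rule and $\kappa$ be as in Theorem~\ref{thm:upper}. Fix $\epsilon\in(0,1)$ and put $\lambda=\sqrt{NT\Gamma'/(4(1-\epsilon)H)}$. If $A_n$ is drawn from
\begin{equation}\label{eq:robust}
P_n\in\argmin_P\ \max_p\Big\{r(p,P)-\lambda g(p,P)-\frac4{\epsilon^2}h^2(p,q_n)\Big\},
\end{equation}
where $p$ ranges over all beliefs, then
\[
R(T)\le\sqrt{\frac{\Gamma'HT}{(1-\epsilon)N}}+\frac{4\kappa DH}{\epsilon^2}.
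\]
\end{theorem}

\begin{remark}[Comparison with previous work]
To our knowledge, Theorem~\ref{thm:upper} is the first regret bound for gossip-based learning that holds for all priors and likelihoods. It has the full $\sqrt N$ speedup, and the network affects only the remainder. Our lower bounds do not contradict the theorem of~\cite{lg20}, and they do not show that its remainder is tight for independent uniform priors. They show that a remainder of that exponential form is the true one for the same rule on the class $\mathcal B$.
\end{remark}

\begin{remark}[Limitations]
Our upper bounds concern Bayesian regret under a correct prior, with exact arithmetic on beliefs. They do not replace the frequentist, gap-dependent guarantees of~\cite{lg20,dducb,barnea} for unstructured arms. The constants in the exponents of Theorems~\ref{thm:upper} and~\ref{thm:exp} do not match. We do not claim that~\eqref{eq:robust} can be computed efficiently.
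\end{remark}

\section{Conclusion and Future Work}

Averaging log-beliefs can replace Bayes' rule in general bandit problems, provided that no observation is ever counted more than once. For stationary rules of bounded lag this condition is also necessary. Under bounded likelihood ratios, violating it has a price exponential in the overcount. The merge rule violates it on every incomplete network, and local smoothing restores it.

Two questions remain. Under random link failures the mixing time has no deterministic bound, and we do not know whether an equally simple rule avoids overcounting there. It would also be useful to know which approximate updates, such as variational projections, preserve Lemma~\ref{lem:under} below.

\appendix

\subsection{Preliminaries}

Let $\F_m=\sigma(A_1,Y_1,\dots,A_m,Y_m)$, and let $p_m$ be the law of $\theta^*$ given $\F_{m-1}$. The action $A_m$ depends only on $\F_{m-1}$ and fresh randomness, so $p_m$ is also the law of $\theta^*$ given $(\F_{m-1},A_m)$. Under that conditioning, $Y_m$ has density $\bar f_m=\int f_\theta(\cdot\mid x_m,A_m)\,p_m(d\theta)$. Define
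\[
L_m(\theta)=\frac{f_\theta(Y_m\mid x_m,A_m)}{\bar f_m(Y_m)},\qquad
\iota_m=\E\log L_m(\theta^*)=I(\theta^*;Y_m\mid\F_{m-1},A_m).
\]
We use three properties.
\begin{itemize}
\item By Bayes' rule, $dp_n/dq_0=\prod_{m<n}L_m$.
\item For each fixed $\theta$, $\E[L_m(\theta)\mid\F_{m-1},A_m]=\int_{\{\bar f_m>0\}}f_\theta\le1$. Similarly, $\E[1/L_m(\theta^*)]\le1$.
\item By the chain rule, $\sum_m\iota_m\le I_T$.
\end{itemize}
Since $\bar f_m(Y_m)$ does not depend on $\theta$, we may write $q_n\propto q_0\prod_{m<n}L_m^{w_{nm}}$. Inequality~\eqref{eq:upper} is trivial if $I_T=\infty$, so we assume $I_T<\infty$ in all estimates involving $\iota_m$. Then each $\log L_m(\theta^*)$ is integrable.

\subsection{Main Proof}\label{app:main}

The upper bounds rest on four lemmata.

\begin{lemma}\label{lem:under}
Fix $n$ and numbers $v_m\in[0,1]$ for $m<n$. Under any policy, the belief $\tilde q\propto q_0\prod_{m<n}L_m^{v_m}$ is almost surely well defined, and
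\[
\E\,\KL(p_n\|\tilde q)\le\sum_{m<n}(1-v_m)\iota_m.
\]
\end{lemma}

\begin{lemma}\label{lem:over}
In a $b$-bounded model, under any policy, $q_n$ is almost surely well defined, and
\[
\E\,h^2(p_n,q_n)\le(8+2(2+b)\Lambda)e^{b\Lambda}\sum_{m<n}|1-w_{nm}|\iota_m.
\]
\end{lemma}

\begin{lemma}\label{lem:ts}
Under~\eqref{eq:ratio}, for every context and all beliefs $p,q$,
\[
\sqrt{r(p,P_q)}\le\big(\Gamma g^*(p,P_q)\big)^{1/4}+\sqrt2\,h(p,q).
\]
\end{lemma}

\begin{lemma}\label{lem:robust}
Under the assumptions of Theorem~\ref{thm:general}, the min-max value in~\eqref{eq:robust} is at most $\Gamma'/(4(1-\epsilon)\lambda)$, whatever the belief $q_n$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
If $\Lambda=0$, use Lemma~\ref{lem:under} and $h^2\le\KL$. Otherwise use Lemma~\ref{lem:over}. By induction on $n$ the beliefs are well defined, and $\E\,h^2(p_n,q_n)\le\kappa\sum_{m<n}|1-w_{nm}|\iota_m$. The definition of the lag gives $\sum_{n>m}|1-w_{nm}|\le ND$ for each $m$. Therefore
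\begin{equation}\label{eq:total}
\sum_{n=1}^{NT}\E\,h^2(p_n,q_n)\le\kappa NDI_T.
\end{equation}

Write $g^*_n=g^*(p_n,P_{q_n})$, evaluated at context $x_n$. Since $a^*_{x_n}(\theta^*)$ is a function of $Z$,
\[
\sum_n\E g^*_n\le\sum_nI(Z;Y_n\mid\F_{n-1},A_n)\le J_T.
\]
By Cauchy--Schwarz, $\sum_n\E\sqrt{\Gamma g^*_n}\le\sqrt{\Gamma NTJ_T}=NR_c(T)$.

Finally, $NR(T)=\sum_n\E\,r(p_n,P_{q_n})$. Apply Lemma~\ref{lem:ts} and the triangle inequality for the norm $(\sum_n\E X_n^2)^{1/2}$. With~\eqref{eq:total}, this gives
\[
\sqrt{NR(T)}\le\sqrt{NR_c(T)}+\sqrt{2\kappa NDI_T}.
\]
Divide by $\sqrt N$. \qed

\subsubsection{Proof of Theorem~\ref{thm:general}}
The objective in~\eqref{eq:robust} is continuous on a product of finite-dimensional simplices, so a measurable minimizer exists. Taking $p=p_n$ and using Lemma~\ref{lem:robust},
\[
r(p_n,P_n)\le\frac{\Gamma'}{4(1-\epsilon)\lambda}+\lambda g(p_n,P_n)+\frac4{\epsilon^2}h^2(p_n,q_n).
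\]
We have $\sum_n\E\,g(p_n,P_n)=\sum_n\iota_n\le H$, and~\eqref{eq:total} holds under any policy. Summing over $n$,
\[
NR(T)\le\frac{NT\Gamma'}{4(1-\epsilon)\lambda}+\lambda H+\frac{4\kappa NDH}{\epsilon^2}.
\]
Substitute the value of $\lambda$. \qed

\subsection{Proof of Main Lemmata}

\subsubsection{Proof of Lemma~\ref{lem:under}}
Let $Z_n=\int\prod_{m<n}L_m^{v_m}\,dq_0$. For fixed $\theta$, Jensen's inequality gives $\E[L_m(\theta)^{v_m}\mid\F_{m-1},A_m]\le1$. Iterating and integrating over $\theta$, we get $\E Z_n\le1$. In particular, $Z_n<\infty$ almost surely. Also $Z_n>0$, because $\int\prod_{m<n}L_m\,dq_0=1$ forces all the $L_m$ to be positive on a common set of positive prior measure.

For $p_n$-almost every $\theta$ all the $L_m(\theta)$ are positive, and
\[
\log\frac{dp_n}{d\tilde q}(\theta)=\sum_{m<n}(1-v_m)\log L_m(\theta)+\log Z_n.
\]
Since $p_n$ is the law of $\theta^*$ given $\F_{n-1}$, integrating against $p_n$ and taking expectations is the same as evaluating at $\theta^*$ and taking expectations. Thus
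\[
\E\,\KL(p_n\|\tilde q)=\sum_{m<n}(1-v_m)\iota_m+\E\log Z_n,
\]
and $\E\log Z_n\le\log\E Z_n\le0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:over}}
Let $\tilde q$ be the belief of Lemma~\ref{lem:under} with $v_m=\min\{w_{nm},1\}$. Put $U=\sum_{m<n}(w_{nm}-1)_+\log L_m$. Boundedness gives $|\log L_m|\le b$, so $|U|\le b\Lambda$. Hence $q_n\propto e^U\tilde q$ is well defined.

Identify beliefs with their densities with respect to $q_0$, and let $\phi=e^{U/2}\sqrt{\tilde q}$. Then $\sqrt{q_n}=\phi/\|\phi\|_2$, and so
\[
h(p_n,q_n)\le\|\sqrt{p_n}-\phi\|_2+\big|\|\phi\|_2-1\big|\le2\|\sqrt{p_n}-\phi\|_2.
\]
Moreover,
\[
\|\sqrt{p_n}-\phi\|_2\le\|(1-e^{U/2})\sqrt{p_n}\|_2+\|e^{U/2}(\sqrt{p_n}-\sqrt{\tilde q})\|_2
\le e^{b\Lambda/2}\Big(\tfrac12\|U\|_{L^2(p_n)}+h(p_n,\tilde q)\Big).
\]
Squaring and taking expectations,
\begin{equation}\label{eq:split}
\E\,h^2(p_n,q_n)\le e^{b\Lambda}\big(2\,\E\,U(\theta^*)^2+8\,\E\,h^2(p_n,\tilde q)\big).
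\end{equation}

For $|u|\le b$ we have $u+e^{-u}-1\ge u^2/(2+b)$. For $u\le0$ this follows from Taylor's theorem, and for $u\ge0$ from $e^{-u}\ge(2-u)/(2+u)$. Apply it to $u=\log L_m(\theta^*)$. Since $\E e^{-u}\le1$, we get $\E\log^2L_m(\theta^*)\le(2+b)\iota_m$. By Cauchy--Schwarz,
\[
\E\,U(\theta^*)^2\le(2+b)\Lambda\sum_{m<n}(w_{nm}-1)_+\iota_m.
\]
Lemma~\ref{lem:under} gives $\E\,h^2(p_n,\tilde q)\le\sum_{m<n}(1-w_{nm})_+\iota_m$. Insert both bounds in~\eqref{eq:split}. \qed

\subsubsection{Proof of Lemma~\ref{lem:ts}}
Write $P=P_p$, $Q=P_q$, $M=\min\{P,Q\}$ and $s=\sum_aM(a)$. Let
\[
\delta(c,a)=\E_p[\Delta_\theta(x,a)\mid a^*_x(\theta)=c]\in[0,1],
\]
with $\delta(c,a)=0$ if $P(c)=0$. Then $r(p,Q)=\sum_{c,a}P(c)Q(a)\delta(c,a)$. We first show that
\begin{equation}\label{eq:core}
\sum_{c,a}M(c)M(a)\delta(c,a)\le\sqrt{\Gamma g^*(p,Q)}.
\end{equation}

This is trivial if $s=0$. Otherwise, let $\nu$ be the belief under which $a^*_x(\theta)$ has law $M/s$, while $\theta$ given $a^*_x(\theta)$ has the same law as under $p$. The left side of~\eqref{eq:core} equals $s^2r(\nu,P_\nu)$. For each action, the channel from $a^*_x(\theta)$ to $Y$ is the same under $p$ and $\nu$. Mutual information is concave and nonnegative in the input law, and $P\ge sP_\nu$. Hence
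\[
I_p(a^*_x(\theta);Y\mid a)\ge s\,I_\nu(a^*_x(\theta);Y\mid a).
\]
As $Q\ge sP_\nu$, it follows that $g^*(p,Q)\ge s^2g^*(\nu,P_\nu)$. Now~\eqref{eq:ratio} gives $s^2r(\nu,P_\nu)\le s\sqrt{\Gamma g^*(p,Q)}$, which proves~\eqref{eq:core}.

The triangle inequality for the $\ell^2$ seminorm with weights $\delta(c,a)\le1$ gives
\[
\sqrt{r(p,Q)}\le\big(\Gamma g^*(p,Q)\big)^{1/4}+\big\|\sqrt P\otimes\sqrt Q-\sqrt M\otimes\sqrt M\big\|_2.
\]
The last norm is at most $\|\sqrt P-\sqrt M\|_2+\|\sqrt Q-\sqrt M\|_2$. The squares of these two terms add up to $h^2(P,Q)\le h^2(p,q)$. Their sum is therefore at most $\sqrt2\,h(p,q)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:robust}}
Write $q=q_n$. The objective is affine in $P$. By the minimax theorem, it suffices to treat each finite mixture of beliefs $p^{(s)}$ with weights $\pi_s$, and to find a $P$ for which the $\pi$-average of the objective is at most $\Gamma'/(4(1-\epsilon)\lambda)$.

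Let $(S,\theta)$ have joint law $\pi_sp^{(s)}(\theta)$. Let $\bar p$ be the marginal of $\theta$, and let $k_\theta$ be the law of $S$ given $\theta$ (with $k_\theta=\pi$ if $\bar p(\theta)=0$). Then
\begin{align*}
\sum_s\pi_sh^2(p^{(s)},q)&=\sum_\theta\big\|\sqrt{\bar p(\theta)k_\theta}-\sqrt{q(\theta)\pi}\big\|_2^2\\
&\overset{(a)}\ge\sum_\theta\bar p(\theta)\big(1-\langle\sqrt{k_\theta},\sqrt\pi\rangle^2\big)
\overset{(b)}\ge\sum_\theta\bar p(\theta)\,\TV(k_\theta,\pi)^2,
\end{align*}
where $(a)$ uses the distance to the line spanned by $\sqrt\pi$, and $(b)$ uses Fact~\ref{fact:hell}. Let $B=\{\theta:\TV(k_\theta,\pi)\le\epsilon/2\}$. Markov's inequality gives
\begin{equation}\label{eq:bad}
\bar p(B^c)\le\frac4{\epsilon^2}\sum_s\pi_sh^2(p^{(s)},q).
\end{equation}
If $\bar p(B)=0$, any $P$ works. Otherwise let $\nu=\bar p(\cdot\mid B)$, and choose $P$ with
\begin{equation}\label{eq:amgm}
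r(\nu,P)\le\sqrt{\Gamma'g(\nu,P)}\le\frac{\Gamma'}{4(1-\epsilon)\lambda}+(1-\epsilon)\lambda g(\nu,P).
\end{equation}

Fix an action $a$ and generate $Y$ from $\theta$, so that $S-\theta-Y$ is a Markov chain. The laws $k_\theta$, $\theta\in B$, are pairwise within $\epsilon$ in total variation. Conditionally on $B$, Fact~\ref{fact:sdpi} gives $I(S;Y\mid B)\le\epsilon I(\theta;Y\mid B)$. Hence
\[
I(\theta;Y\mid S,B)=I(\theta;Y\mid B)-I(S;Y\mid B)\ge(1-\epsilon)I_\nu(\theta;Y\mid a).
\]
The event $B$ is determined by $\theta$, so $I(\theta;Y\mid S)\ge\bar p(B)\,I(\theta;Y\mid S,B)$. Averaging over $a\sim P$,
\[
(1-\epsilon)\,\bar p(B)\,g(\nu,P)\le\sum_s\pi_sg(p^{(s)},P).
\]
Finally, $\sum_s\pi_sr(p^{(s)},P)=r(\bar p,P)\le\bar p(B^c)+\bar p(B)r(\nu,P)$. Combine this with the last display, \eqref{eq:bad} and~\eqref{eq:amgm}. \qed

\subsection{Proofs of the Lower Bounds and Corollaries}\label{app:lower}

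\subsubsection{Proof of Theorem~\ref{thm:exp}}
Put $M=NT$, $\Delta=1/(4\sqrt{ND})$ and $\epsilon=1/(4M)$. Give each play its own context. Under a base parameter $\theta_0$, the arms have means $\mu_1=(1+\Delta)/2$ and $\mu_2=(1-\Delta)/2$ at every play. The other parameters, called decoys, are pairs $(u,z)\in[M]\times\{\pm1\}^M$. Under $(u,z)$, the means at play $m$ are
\[
\mu_1+\beta_{um}z_m\quad\text{and}\quad\mu_2-\beta_{um}z_m,\qquad
\beta_{um}=\begin{cases}1/4&\text{if $m<u$ and $w_{um}>1$,}\\ \Delta&\text{otherwise.}\end{cases}
\]
All means lie in $[1/8,7/8]$. Under any decoy with $z_m=-1$, arm 2 is strictly optimal at play $m$. The prior gives mass $1-\epsilon$ to $\theta_0$ and spreads $\epsilon$ uniformly over the decoys. Its entropy is at most
\[
H(\mathrm{Bernoulli}(1/4))+\frac{\log M+M\log2}{4M}<1,
\]
so the model belongs to $\mathcal B$.

Fix a play $n$ and any history before it. For $m<n$, the likelihood ratio of $(n,z)$ against $\theta_0$ at observation $m$ is $1\pm\xi_mz_m$. The sign is determined by the history, and $\xi_m$ is $\beta_{nm}$ divided by the probability of $Y_m$ given $A_m$ under $\theta_0$. That probability lies in $[3/8,5/8]$, so $\frac85\beta_{nm}\le\xi_m\le\frac83\beta_{nm}$. Define
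\[
\Phi_m(w)=\log\frac{(1+\xi_m)^w+(1-\xi_m)^w}2.
\]
Summing over the independent signs gives
\[
\frac{q_n(\{(u,z):u=n\})}{q_n(\theta_0)}\ge\frac1{4M^2}\exp\Big(\sum_{m<n}\Phi_m(w_{nm})\Big).
\]

The function $\Phi_m$ is convex and $\Phi_m(1)=0$, so $\Phi_m(w)\ge(w-1)\Phi_m'(1)$. The slope $\Phi_m'(1)$ is the relative entropy of $\mathrm{Bernoulli}((1+\xi_m)/2)$ from $\mathrm{Bernoulli}(1/2)$. By Pinsker's inequality and the $\chi^2$ bound, it lies in $[\xi_m^2/2,\xi_m^2]$. It is thus at least $2/25$ when $w_{nm}>1$, and at most $64\Delta^2/9$ otherwise. The definition of the lag gives $\sum_{m<n}(1-w_{nm})_+\le ND$. Therefore
\[
\sum_{m<n}\Phi_m(w_{nm})\ge\frac2{25}\Lambda_n-\frac{64}9\Delta^2ND=\frac2{25}\Lambda_n-\frac49.
\]

If $\Lambda_n\ge25\log(4M)$, the odds above are at least $4e^{-4/9}>1$. The decoys then have $q_n$-mass at least $1/2$, on every history. No earlier likelihood depends on $z_n$, so a decoy sampled from $q_n$ has $z_n=-1$ with probability $1/2$. Hence arm 2 is played with probability at least $1/4$. Since $\theta^*=\theta_0$ with probability at least $3/4$, the expected regret of play $n$ is at least
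\[
\frac{3\Delta}{16}\ge\frac1{22\sqrt{ND}}.
\]
Sum over these plays and divide by $N$. \qed

\subsubsection{Proof of Theorem~\ref{thm:norate}}
Fix $i,j,s$ with $w:=w_{ij}(s)>1$, and let $\bar w$ bound all weights. Put
\[
\alpha=\frac{1+w}2,\qquad C_0=\frac{2(\bar wN\log8+1)}{w-1}.
\]
Choose a strictly decreasing sequence with $\delta_1=1$, $\delta_t\to0$ and $\rho(T)/(T\delta_T)\to0$. Take disjoint sets $S_l\subset[3/4,1]$ with $|S_l|=\lceil e^{C_0l}\rceil$ for $l\ge1$, and let $S$ be their union. Let $G$ be the distribution that spreads mass $\delta_l-\delta_{l+1}$ uniformly on $S_l$. Then
\begin{equation}\label{eq:tail}
G\big(\{y:G(y)\le e^{-C_0t}\}\big)\ge\delta_t.
\end{equation}

Write $e_y$ for the point mass at $y$. The two arms have i.i.d.\ reward laws, drawn as follows.
\begin{itemize}
\item With probability $1/3$ the arm is \emph{good}. Its law is $G$, with mean at least $3/4$.
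\item With probability $1/3$ it is \emph{fair}. Its law is $e_{1/2}$.
\item For each $y\in S$, with probability $G(y)^\alpha/(3V)$ it is \emph{decoy $y$}, where $V=\sum_yG(y)^\alpha\le1$. Its law is $\frac18G+\frac18e_y+\frac34e_0$, with mean at most $1/4$.
\end{itemize}
The prior has finite entropy because $u^\alpha\log(1/u)\le u/(\alpha-1)$ on $(0,1]$. All likelihoods are at most $1$ and the true parameter has positive prior mass, so the pooled beliefs are well defined. They are product measures over the two arms.

Condition on arm 1 being good and arm 2 being fair, which has probability $1/9$. For $t>s$, let $E_t$ be the event that agent $j$ plays arm 1 in round $t-s$ and sees a reward $y$ with $G(y)\le e^{-C_0t}$. At every reward of arm 1, the likelihood ratio of decoy $y$ against good is at least $1/8$. At the reward $y$ it is at least $1/(8G(y))$. The total weight in $q_{(t,i)}$ is at most $\bar wNt$. So on $E_t$, the odds of decoy $y$ against good for arm 1 are at least
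\[
G(y)^{\alpha-w}\,8^{-\bar wNt}\ge\exp\Big(\frac{w-1}2C_0t-\bar wNt\log8\Big)=e^t.
\]
The reward $y$ also rules out that arm 1 is fair. Hence agent $i$ samples a decoy for arm 1 with probability at least $1/2$. Its belief about arm 2 is either the prior or the point mass on fair, so its sample for arm 2 has mean at least $1/2$ with probability at least $2/3$. On $E_t$, it therefore plays arm 2 with probability at least $1/3$.

Let $m_T$ be the expected number of plays of arm 2 in the whole network by round $T$, under the same conditioning. By~\eqref{eq:tail},
\[
m_T\ge\sum_{t=s+1}^T\frac{\delta_t}3\Pr(A_{(t-s,j)}=1)\ge\frac{\delta_T}3(T-s-m_T).
\]
Thus $m_T\ge\delta_T(T-s)/4$ for $T>s$. The gap between the arms is at least $1/4$, so $R(T)\ge\delta_T(T-s)/(144N)$. This exceeds $\rho(T)$ for all large $T$. \qed

\subsubsection{Proof of Corollary~\ref{cor:iff}}
Theorem~\ref{thm:upper} gives (i)$\Rightarrow$(ii). The lag is bounded uniformly in $T$, so (ii) gives (iii) with $\rho(T)=\sqrt T$. If (i) fails, then for any candidate $\rho$ we apply Theorem~\ref{thm:norate} to the function $\sqrt{T\rho(T)}$. This shows that (iii) fails. \qed

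\subsubsection{Proof of Corollary~\ref{cor:merge}}
(a) For the merge rule with $\eta=N$,
\[
\Lambda_{(t,i)}=N\sum_{s=1}^{t-1}d_i(s),\qquad|1-w_{ij}(s)|\le Nd_i(s)\quad(s\ge1).
\]
Fact~\ref{fact:mix} gives $\sum_{s\ge1}d_i(s)\le2\tmix-1$. Hence $\Lambda$ and $D$ are both at most $2N\tmix$, for every horizon. Theorem~\ref{thm:upper} with $b=\log7$ and $I_T\le1$ gives $\Rem\le\exp(CN\tmix)$.

For the lower bound, choose $i$ with $d_i(\tmix-1)>1/4$. Since $d_i$ is nonincreasing, for all $t\ge\tmix$ we have
\[
\Lambda_{(t,i)}\ge N(\tmix-1)/4\ge N\tmix/8.
\]
Take $T=\lfloor e^{N\tmix/200}/(4N)\rfloor$. If $N\tmix$ exceeds a large constant, then $T\ge2\tmix$. At least $T/2$ plays then satisfy $\Lambda_n\ge25\log(4NT)$. Theorem~\ref{thm:exp} gives a model with $R(T)\ge T/(63N^2\sqrt{\tmix})$. For large $N\tmix$, this implies $R(T)-2\sqrt{T/N}\ge e^{N\tmix/300}$.

The bound for Algorithm~\ref{alg:smooth} follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:smooth}.

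(b) If $\eta\max_{ij}W_{ij}>1$, Theorem~\ref{thm:norate} applies. Otherwise $\eta\le k$, because some entry of $W$ is at least $1/k$. All weights are then at most $1$, because no entry of $W^s$ exceeds the largest entry of $W$. In any belief the weights sum to at most $kT$, and so do their squares.

Let $\epsilon=1/(40\sqrt{kT})$, and let the two means be independent and uniform on $\{\frac12-\epsilon,\frac12+\epsilon\}$. At play $n$, the pooled log-odds that arm $a$ has the high mean are
\[
X_a=\zeta\sum_{m<n}w_{nm}(2Y_m-1)\mathbf 1\{A_m=a\},\qquad\zeta=\log\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon.
\]
Condition on $\theta^*$ and split each sum into its drift and its martingale part. This gives
\[
\E\big[|X_1|+|X_2|\bigm|\theta^*\big]\le8\epsilon\big(2\epsilon kT+2\sqrt{kT}\big)<\tfrac12.
\]
So with probability at least $1/2$, both $|X_a|\le1$. Each of the four parameter values is then sampled with probability at least $(1+e)^{-2}>1/14$. The true means differ with probability $1/2$, and in that case sampling them in the reverse order costs $2\epsilon$. Hence $R(T)\ge T\epsilon/28=\sqrt{T/k}/1120$. \qed

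\subsection{Proofs for Additional Lemmata}\label{app:additional}

\subsubsection{Proof of Lemma~\ref{lem:smooth}}
Unrolling the two registers gives
\[
w_{ij}(s)=\gamma\sum_{u=1}^s(1-\gamma)^{s-u}N(W^u)_{ij}\ge0.
\]
Since $\gamma\sum_{u=1}^s(1-\gamma)^{s-u}=1-(1-\gamma)^s$, we have
\[
1-w_{ij}(s)=(1-\gamma)^s\Big[1-\gamma\sum_{u=1}^s(1-\gamma)^{-u}\big(N(W^u)_{ij}-1\big)\Big].
\]
Now $|N(W^u)_{ij}-1|\le N\sigma^u$ and $1-\gamma-\sigma\ge N\gamma$. The subtracted term in the bracket therefore has absolute value at most
\[
\gamma N\sum_{u\ge1}\Big(\frac\sigma{1-\gamma}\Big)^u=\frac{\gamma N\sigma}{1-\gamma-\sigma}\le\sigma<1.
\]
Hence $0\le1-w_{ij}(s)\le2(1-\gamma)^s$ for all $s\ge0$. This gives $\Lambda=0$ and $D\le2/\gamma$. \qed

\subsubsection{Proof of Lemma~\ref{lem:block}}
Let $C_L$ be the Chebyshev polynomial of degree $L$. By its three-term recurrence, $L$ exchanges apply the matrix $\widetilde W=C_L(W/\sigma)/C_L(1/\sigma)$ to the agents' sums. We have $|C_L|\le1$ on $[-1,1]$. Also $\operatorname{arcosh}(1/\sigma)=\operatorname{artanh}\sqrt{1-\sigma^2}\ge\sqrt{1-\sigma}$, so
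\[
C_L(1/\sigma)=\cosh\big(L\operatorname{arcosh}(1/\sigma)\big)\ge\tfrac12e^{L\sqrt{1-\sigma}}\ge NT.
\]
By the spectral theorem, $|N\widetilde W_{ij}-1|\le1/T$. In particular all entries of $\widetilde W$ are positive, so $L$ is at least the diameter. A value $-\infty$ can thus simply be forwarded, and it reaches every agent in time.

An observation has weight $0$ during its own block and the next one. Afterwards its weight is $N\widetilde W_{ij}/(1+1/T)\in[1-2/T,1]$. Hence $\Lambda=0$, and both sums defining the lag are at most $2L+2$. \qed

\subsection{Facts}

\begin{fact}[\cite{rvr16}]\label{fact:rvr}
Suppose that the reward is a function of the observation and lies in $[0,1]$. Then~\eqref{eq:ratio} holds with $\Gamma=K/2$. If the mean reward is also linear in a $d$-dimensional feature vector of the action, it holds with $\Gamma=d/2$.
\end{fact}

\begin{fact}\label{fact:hell}
For probability measures $p,q$, we have $h^2(p,q)\le\KL(p\|q)$ and $\TV(p,q)^2\le1-\langle\sqrt p,\sqrt q\rangle^2$. Applying a measurable map does not increase $h$.
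\end{fact}

\begin{fact}[\cite{cohen}]\label{fact:sdpi}
Let $k$ be a finite stochastic matrix whose rows are pairwise within $\epsilon$ in total variation. Then $\KL(\nu k\|\nu'k)\le\epsilon\,\KL(\nu\|\nu')$ for all input laws $\nu,\nu'$. Consequently, if $S$ is generated from $\theta$ through $k$ and $S-\theta-Y$ is a Markov chain, then $I(S;Y)\le\epsilon I(\theta;Y)$.
\end{fact}

\begin{fact}[{\cite[Chapter 4]{lp}}]\label{fact:mix}
For each $i$, $d_i(s)$ is nonincreasing in $s$, and $d_i(l\,\tmix)\le2^{-l}$ for every integer $l\ge0$.
\end{fact}

\end{document}
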